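# Optimal Single-Path Lower Bounds for Infinite Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider lower bounds for discounted stochastic dynamic programs (DPs) that are calculated along a single simulated path. Brown and Haugh (2017) obtain such bounds from an information relaxation of an uncontrolled formulation, with a penalty built from a subsolution. We ask for the best bound that any calculation along one path can deliver if, like theirs, it never falls below the subsolution. We show that every such bound is dominated by an information relaxation, but that the standard penalty can miss the best improvement by an arbitrarily large factor. We then give a new recursion that uses only the states visited by a heuristic policy. For finite DPs in a natural long horizon limit, it attains the best possible improvement, which we identify exactly as the value of a sequential testing problem. Uncontrolled formulations with the standard penalty are limited by the total variation distance between actions, whereas the true limit is set by squared Hellinger distance. In the multiclass queue of Brown and Haugh, the optimal bound amounts to dividing the cost of a deviation by a service probability.

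*Keywords:* infinite horizon dynamic programs, information relaxations, subsolutions, sequential tests, multiclass queues.

## 1. Introduction

To show that a heuristic policy for a large DP is nearly optimal, we need a lower bound on the optimal cost. A Lagrangian relaxation or an approximate linear program often supplies a *subsolution* $v$, which is such a bound. Brown and Haugh (2017; hereafter BH) show how to improve on $v$ at almost no cost. They simulate the heuristic, freeze the states that it visits, and let a decision maker with perfect information choose actions along this path. Actions affect costs and likelihood ratios, but not states. The resulting estimate never falls below $v$, and its mean is a lower bound on the optimal cost.

In this paper, we ask whether this is the best use of the path. We allow any procedure that generates one trajectory, inspects the Bellman residuals of $v$ along it, and reports a nonnegative improvement that is valid in expectation. We call this a *path bound*. How large can a path bound be, and how is the best one calculated?

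Suppose that deviating from the heuristic costs an extra $\Delta$, and that it moves the law of the next state by $D$ in total variation and by $H$ in Hellinger distance. In the long horizon limit that we study, no uncontrolled formulation with the penalty of BH improves on $v$ by more than $\Delta/D$. We show that the true ceiling is of order $\Delta/H^2$. When actions only nudge the transition probabilities, $H^2$ is of order $D^2$, so the ratio of the two ceilings is unbounded.

Our main result is exact. If the gap between the heuristic and the subsolution tends to $G$, then the best improvement tends to $\Lambda(G)$, the value of a problem of testing a deviating policy against the heuristic. A scalar backward recursion attains this value. With one kind of deviation, $\Lambda(\infty)=\Delta/\mathcal L$, where $\mathcal L$ is Lorden's number from sequential analysis. We also give bounds with universal constants for every discount factor and every countable state space.

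### 1.1. Literature Review and Outline

Information relaxations for general DPs are due to Rogers (2007) and Brown, Smith, and Sun (2010); see Brown and Smith (2022) for a survey. Rogers introduced uncontrolled formulations. BH show that a subsolution makes absolute continuity unnecessary, and Haugh and Ruiz Lacedelli (2020) use these ideas in partially observed problems. Desai, Farias, and Moallemi (2011) and Chen et al. (2024) tighten bounds by calculating better approximate value functions. We keep $v$ fixed and optimize over everything that can be done along one path. We know of no earlier optimality result for this problem.

Several of our tools have precedents. Charging a cost only on the outcomes where it matters resembles the amortization of search costs in Kleinberg, Waggoner, and Weyl (2016). Pricing a change of dynamics by a divergence underlies linearly solvable control (Kappen 2005, Todorov 2009), which Chertkov (2026) uses to certify controllers. Lemma 3.1 is a relative of the Hellinger chain rules in Jayram (2009) and Foster et al. (2021). Our converse changes costs where a procedure has not looked, as in Dechter and Pearl (1985). Proposition 2.1 parallels the admissibility results of Ramdas et al. (2020). The testing problem is of the kind introduced by Chernoff (1959), and the number $\mathcal L$ and its role in one-sided tests are due to Lorden (1977).

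Section 2 defines path bounds, Section 3 presents the new recursion, and Section 4 shows that it is optimal. Section 5 treats the multiclass queue, and Section 6 concludes. Longer proofs are in Appendix A.

## 2. Problem Formulation and Basic Results

### 2.1. The Primal Dynamic Program

The state space $\mathbb X$ is countable, the action sets are finite, and the initial state is $x_0$. Costs $c(x,a)$ are bounded, transition probabilities are $p(y|x,a)$, and the discount factor is $\delta\in(0,1)$. A bounded function $v$ is a *subsolution* if its *residual*

$$r(x,a):=c(x,a)+\delta\sum_y p(y|x,a)v(y)-v(x)$$

is nonnegative. A policy $\mu$ maps each history $h_t=(x_0,\dots,x_t)$ to an action $a_t$. By telescoping, the optimal cost $v^\star$ satisfies

$$v^\star(x_0)-v(x_0)=e(r):=\inf_\mu\mathbb E_\mu\sum_{t\ge0}\delta^t r(x_t,a_t).$$

Improving on $v$ thus means bounding $e(r)$ from below.

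The heuristic $\alpha$ is greedy with respect to $v$, so $\alpha(x)$ minimizes $r(x,\cdot)$. Its expected cost is $v_\alpha$, and its transition law is $q(y|x):=p(y|x,\alpha(x))$. We write

$$\varphi(y|x,a)=\frac{p(y|x,a)}{q(y|x)},\qquad D(x,a)=\sum_y\big(q(y|x)-p(y|x,a)\big)^+,$$

$$H^2(x,a)=\sum_y\Big(\sqrt{q(y|x)}-\sqrt{p(y|x,a)}\Big)^2 .$$

An *uncontrolled formulation* draws states from laws $\tilde q_t(\cdot|x)$ that do not depend on actions. Any missing mass ends the path, and the path ends almost surely. After subtracting $v$, the inner problem of BH reads

$$W^{\rm U}_t=\min_a\Big\{r(x_t,a)+\delta\,\frac{p(x_{t+1}|x_t,a)}{\tilde q_t(x_{t+1}|x_t)}\,W^{\rm U}_{t+1}\Big\},\tag{1}$$

where the second term is zero if the path ends at $x_t$. They show that $W_0^{\rm U}\ge0$ and $\mathbb E[W_0^{\rm U}]\le e(r)$. The formulation *follows the heuristic* if each $\tilde q_t$ is a multiple of $q$.

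### 2.2. Path Bounds

The recursion (1) assumes nothing about residuals off the path except that they are nonnegative. In particular, it remains valid for residuals $r(h,a)$ that depend on the history, since histories can be treated as the states of a DP. We take this property as our definition.

**Definition 2.1 (Path Bound).** Consider a randomized procedure that starts at the history $(x_0)$. At each history $h$ it observes $r(h,\cdot)$, and then either appends a state or halts and reports a number $Z\ge0$. It halts almost surely. The procedure is a *path bound* if $\mathbb E[Z]\le e(r)$ for all bounded, nonnegative, history-dependent residuals $r$. We let $Z^\star(r)$ denote the supremum of $\mathbb E[Z]$ at $r$ over all path bounds.

A path bound may use $p$ and $\delta$ freely, and it may be tuned to the residuals that we expect to see. It need not follow the heuristic. The definition does exclude learning the whole DP from repeated visits to its states, which is not an option in the large problems that motivate the method.

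Let $m(h)=\mathbb E[Z\,\mathbb 1\{\text{the procedure halts at }h\}]$. A *tree* is a set of histories that contains all prefixes of its members.

**Lemma 2.1 (Tree Inequality).** *For any path bound, residuals $r$, tree $S$, and policy $\mu$,*

$$\sum_{h\in S}m(h)\le\mathbb E_\mu\sum_{t\ge0}\delta^t r(h_t,a_t)\mathbb 1\{h_t\in S\}.\tag{2}$$

*Proof.* Set the residuals outside $S$ to zero. This does not change $m(h)$ for $h\in S$, and the procedure is valid for the new residuals. Since $Z\ge0$, (2) follows. □

The next result shows that information relaxations are the only path bounds we need. For a given procedure, let $\tilde q(\cdot|h)$ be the conditional law of its next move at $h$, counting halting as a move. Let $x_{\tau-1}$ be its last state, and let $\Phi_t=\prod_{s<t}p(x_{s+1}|x_s,a_s)/\tilde q(x_{s+1}|h_s)$.

**Proposition 2.1 (Completeness).** *For every path bound there are penalties $\pi_t$, depending only on $h_t$, the residuals along $h_t$, the actions $a_0,\dots,a_t$, and the next move, such that:*

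*(i) each $\pi_t$ has mean zero under $\tilde q(\cdot|h_t)$;*

*(ii) all partial sums of the terms $\delta^t\Phi_t r(h_t,a_t)+\pi_t$ are nonnegative;*

*(iii) $\mathbb E[Z\,|\,\text{path}]\le\min_{\boldsymbol a}\sum_{t<\tau}\big(\delta^t\Phi_t r(h_t,a_t)+\pi_t\big)$.*

*Conversely, if (i) and (ii) hold, the minimum in (iii) is a path bound.*

The recursion (1) is the case $\pi_t=0$, in which nothing is added to the penalty generated by $v$. We next show how to do better without knowing more about $v^\star$.

## 3. A New Inner Problem

The decision maker in (1) has two advantages over a real policy. First, she pays for a deviation only in the periods in which she knows that it will help. Second, she can shrink the likelihood ratio at a rate of order $D$ per period, while a real policy needs on the order of $1/H^2$ deviations to produce paths that differ noticeably from those of the heuristic. We remove the first advantage by raising the charge for a successful deviation. We remove the second by ignoring likelihood ratios for deviations that are sufficiently expensive.

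### 3.1. A Sequential Testing Problem

Fix *prices* $d(x,a)\in[0,\infty]$. An *experiment* is a pair $(x,a)$ with a finite price. Its outcome has law $p(\cdot|x,a)$ under a hypothesis $P$ and law $q(\cdot|x)$ under a hypothesis $Q$. A *test* adaptively performs a bounded number of experiments, pays their prices, and then accepts or rejects. Tests may randomize. For $B\ge0$, define

$$\Lambda_d(B):=\inf\frac{\mathbb E_P[\text{total price}]+B\,P(\text{accept})}{Q(\text{accept})},\tag{3}$$

where the infimum is over tests with $Q(\text{accept})>0$.

Conditioning on a test's own randomness shows that deterministic tests suffice in (3). The function $\Lambda_d$ is concave and nondecreasing, and accepting at once gives $\Lambda_d(B)\le B$. We set $\Lambda_d(\infty)=\lim_{B\to\infty}\Lambda_d(B)$.

**Lemma 3.1 (Hellinger Prices).** *If $d\ge KH^2$ and $0<B<K$, then $\Lambda_d(B)\ge B(1-B/K)$.*

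*Proof.* Let $\lambda=B/K$ and $g(s)=(1-\lambda)Bs/(1-\lambda s)$ for $s\in[0,1]$. Since $g(s)\ge(1-\lambda)Bs$, it suffices to show that the numerator in (3) is at least $g(Q(\text{accept}))$ for every deterministic test.

We use induction on the maximum number of experiments. With none, the claim holds because $g(0)=0$ and $g(1)=B$. Otherwise, let $p$ and $q$ be the laws of the first experiment, let $s_y$ be the $Q$-probability of acceptance after outcome $y$, and put $u_y=1-\lambda s_y\ge1-\lambda$. By Cauchy–Schwarz,

$$\Big(\sum_y p_y/u_y\Big)\Big(\sum_y q_yu_y\Big)\ge(1-H^2/2)^2\ge1-H^2 .$$

Hence

$$g\Big(\sum_y q_ys_y\Big)-\sum_y p_yg(s_y)=(1-\lambda)K\Big(\frac1{\sum_y q_yu_y}-\sum_y\frac{p_y}{u_y}\Big)\le KH^2 .$$

The right side is at most the price of the experiment, which completes the induction. □

### 3.2. Duality Results

Choose prices $d$, a cap $B>0$, and a horizon $T$. Simulate $x_0,\dots,x_T$ under the heuristic, together with independent uniform variables $U_0,\dots,U_{T-1}$ on $(0,1)$. In period $t$, split the residual as

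$$r(h_t,a)=\rho_t+\Delta_t(a),$$

where $\rho_t$ is a fixed fraction of $\min_a r(h_t,a)$. The fraction is one unless stated otherwise.

We call action $a$ *expensive* at time $t$ if $\Delta_t(a)\ge d(x_t,a)$. We call it an *exit* if it is not expensive and $U_t>\varphi(x_{t+1}|x_t,a)$. Given $h_t$, an action that is not expensive is an exit with probability $D(x_t,a)$. The new inner problem is $W_T=0$ and

$$W_t=\min\Big\{B,\ \ \rho_t+\delta W_{t+1},\ \ \rho_t+\min_{a\text{ an exit}}\frac{\Delta_t(a)}{D(x_t,a)}\Big\}.\tag{4}$$

**Theorem 3.1 (Weak Duality).** *If $0\le\gamma\le\Lambda_d(B)/B$, then $Z=\gamma W_0$ is a path bound. In particular, $v(x_0)+\gamma\,\mathbb E[W_0]\le v^\star(x_0)$ for every subsolution $v$.*

Like (1), the recursion (4) involves one state and one pass over the actions per period, once $D$ and $d$ are available. It requires no absolute continuity. Also, $0\le Z\le\sum_t\delta^tr(x_t,\alpha(x_t))$, so the estimated suboptimality gap is nonnegative on every path.

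Two choices of parameters avoid solving (3).

**(a)** Take $d\equiv\infty$. Then $\Lambda_d(B)=B$, so we may use $\gamma=1$ and drop the cap. There is nothing to tune.

**(b)** Take $d=KH^2$ and $\gamma=1-B/K$, for any $0<B<K$.

Whether an action is expensive is checked only at visited states. A poor choice of parameters weakens the bound but cannot invalidate it.

## 4. Quality of the Bounds

### 4.1. The Best Bound for Long Horizons

We now let $\delta\to1$, with a subsolution whose error per period vanishes but whose total error need not. The transition probabilities and the heuristic are fixed, and the residuals $r_\delta(x,a)$ may vary with $\delta$. A pair $(x,a)$ is *informative* if $p(\cdot|x,a)\ne q(\cdot|x)$.

**Assumption 4.1.** The state space is finite, $q$ is irreducible, and some pair is informative. The heuristic is greedy for each $r_\delta$. As $\delta\to1$,

$$r_\delta(x,a)\to\Delta(x,a)<\infty,\qquad\Delta(x,\alpha(x))=0,\qquad v_\alpha(x_0)-v(x_0)\to G\in[0,\infty].$$

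For example, these limits hold if costs are fixed, $\alpha$ is optimal for all $\delta$ near one, and $v=v^\star-G$ for a finite constant $G$. We write $\Lambda$ for the function (3) with prices $d=\Delta$.

**Theorem 4.1 (Optimal Path Bound).** *Under Assumption 4.1,*

$$\lim_{\delta\to1}Z^\star(r_\delta)=\Lambda(G).$$

*The bounds of Theorem 3.1 come arbitrarily close to this limit. Specifically, let $B\in(0,G]$ be finite, let $\varepsilon\in(0,1)$, and take $d=(1-\varepsilon)\Delta$, $\gamma=(1-\varepsilon)\Lambda(B)/B$, and horizons with $\delta^T\to0$. Then $\gamma\,\mathbb E[W_0]\to(1-\varepsilon)\Lambda(B)$.*

Thus no other sampling law, absorption time, or penalty yields a better path bound in the limit. In particular, nothing is lost by simulating the heuristic itself.

To interpret (3), consider a policy that deviates in order to reach histories that the simulation rarely sees, where the residuals might vanish. The policy pays for its deviations. If its path still looks like a path of the heuristic, which corresponds to acceptance, it also pays the remaining gap $G$. The bound must remain valid on the strength of the accepted paths alone.

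### 4.2. Comparison with Uncontrolled Formulations

Define

$$\kappa_0=\min\frac{\Delta(x,a)}{1-\varphi(y|x,a)},\qquad\kappa_1=\min\frac{\Delta(x,a)}{D(x,a)},\qquad\kappa_2=\min\frac{\Delta(x,a)}{H^2(x,a)} .$$

The minima are over informative pairs and, for $\kappa_0$, over $y$ with $p(y|x,a)<q(y|x)$. For a pair with laws $p$ and $q$, *Lorden's number* is

$$\mathcal L(x,a)=\exp\Big(-\sum_{n\ge1}\frac1n\sum_{\boldsymbol y\in\mathbb X^n}\min\{p^{\otimes n}(\boldsymbol y),q^{\otimes n}(\boldsymbol y)\}\Big).$$

**Proposition 4.1 (Evaluating the Limit).** *Under Assumption 4.1:*

*(i) Choice (a) of Section 3.2 achieves at least $\min\{G,\kappa_1\}$ in the limit. For finite $G$, we have $\Lambda(G)=G$ if and only if $G\le\kappa_1$.*

*(ii) $\Lambda(G)\ge G-G^2/\kappa_2$ for $0<G<\kappa_2$, and $\kappa_2/4\le\Lambda(\infty)\le2\kappa_2$.*

*(iii) $\Lambda(\infty)\le\min\Delta(x,a)/\mathcal L(x,a)$ over informative pairs. Equality holds if these pairs all have the same price and the same two laws.*

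**Proposition 4.2 (Uncontrolled Formulations).** *Under Assumption 4.1, any uncontrolled formulations, which may depend on $\delta$, satisfy $\limsup\mathbb E[W_0^{\rm U}]\le\kappa_1$. If they follow the heuristic, then $\limsup\mathbb E[W_0^{\rm U}]\le\kappa_0$.*

As an illustration, suppose the next state is a fair coin toss under the heuristic, and a second action changes the probability of heads to $1/2+\epsilon$ at an extra cost $\Delta=\epsilon^2$. This is the usual scaling for drift control with a time step of order $\epsilon^2$. Here $D=\epsilon$ and $H^2\sim\epsilon^2$, so $\kappa_1=\epsilon$ and $\kappa_2\to1$ as $\epsilon\to0$. The improvement from (1) therefore vanishes for every uncontrolled formulation. In contrast, choice (b) recovers at least $G-G^2$ of any gap $G<1$ in the limit.

### 4.3. Fixed Discount Factors

Hellinger distance also governs path bounds without Assumption 4.1. Let $\rho(x)=\min_ar(x,a)$ and $K(x)=\min_ar(x,a)/H^2(x,a)$. The latter minimum is over informative actions, and is infinite if there are none.

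**Proposition 4.3 (Bound Guarantees).** *For any DP and subsolution as in Section 2.1,*

$$\frac18\min\Big\{\inf_xK(x),\ \frac{\inf_x\rho(x)}{1-\delta}\Big\}\ \le\ Z^\star(r)\ \le\ \min\Big\{21\sup_xK(x),\ \frac{\sup_x\rho(x)}{1-\delta}\Big\}.$$

*The lower bound is achieved by choice (b) as $T\to\infty$.*

When $K(x)$ and $\rho(x)$ vary across states by bounded factors, (4) is therefore optimal up to a constant factor for every $\delta$.

## 5. Application to a Multiclass Queue

In the model of BH, a single non-idling server chooses among customer classes with finite buffers. In each period, a class $k$ customer arrives with probability $\lambda_k>0$, the class $i$ in service has a completion with probability $\nu_i>0$, or nothing happens. The rates satisfy $\sum_k(\lambda_k+\nu_k)=1$. The chain is irreducible under any stationary policy.

Suppose the heuristic serves class $i$ in state $x$, and consider serving class $j$ instead. A class $i$ completion has likelihood ratio zero, and $D(x,j)=\max\{\nu_i,\nu_j\}$. Hence

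$$\kappa_0=\min_{x,j}\Delta(x,j),\qquad\kappa_1=\min_{x,j}\frac{\Delta(x,j)}{\max\{\nu_{\alpha(x)},\nu_j\}},$$

where $j$ ranges over the nonempty classes other than $\alpha(x)$.

**Corollary 5.1.** *In this model, under Assumption 4.1, $\Lambda(G)=\min\{G,\kappa_1\}$. Thus choice (a) is asymptotically optimal among all path bounds.*

*Proof.* By Theorem 4.1 and Proposition 4.1(i), it suffices to show that $\Lambda(B)\le\Delta(x,j)/\max\{\nu_i,\nu_j\}$ for every finite $B$.

First, perform the experiment $(x,j)$ once and accept if it yields a class $i$ completion. The ratio in (3) is $\Delta(x,j)/\nu_i$.

Second, repeat the experiment up to $n$ times, rejecting at the first class $j$ completion and accepting otherwise. Then $Q(\text{accept})=1$, and the ratio tends to $\Delta(x,j)/\nu_j$ as $n\to\infty$. □

The change is simplest when all service probabilities equal $\nu$. Following the heuristic up to a fixed horizon, both (1) and choice (a) give $W_t=\rho_t+\delta W_{t+1}$ in periods without a completion. In periods with a completion, they give

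$$W^{\rm U}_t=\rho_t+\min\Big\{\delta W^{\rm U}_{t+1},\ \min_{j\ne i}\Delta_t(j)\Big\},\qquad W_t=\rho_t+\min\Big\{\delta W_{t+1},\ \min_{j\ne i}\frac{\Delta_t(j)}{\nu}\Big\}.$$

In this case the new bound is at least as large on every path and for every $\delta$. With 16 classes, the number in the examples of BH, the charge for an exit rises by a factor of more than 16.

## 6. Conclusion

We have determined how much a single simulated path can add to a subsolution in the long horizon limit, and have given a recursion that attains this amount. The gain over existing uncontrolled formulations can be arbitrarily large, and it requires no better approximate value function.

The exact constant is asymptotic, and we have not tested the recursion numerically. Our upper bounds apply to estimates that are calculated one path at a time and never fall below the subsolution. It would be useful to know the optimal bound when paths may be combined nonlinearly, or when estimates may fall below the subsolution by a fixed amount.

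## A. Proofs

We write $hy$ for the history $h$ followed by the state $y$. For a path bound, $M(h)$ is the sum of $m$ over $h$ and all its extensions. Thus $M(x_0)=\mathbb E[Z]$ and $M(h)=m(h)+\sum_yM(hy)$.

### A.1. Proofs for Sections 2 and 3

**Proof of Proposition 2.1.** For a history $h=h_t$ and actions $\boldsymbol a=(a_0,\dots,a_{t-1})$, let $w=\delta^t\prod_{s<t}p(x_{s+1}|x_s,a_s)$. Let $e_h(r')$ be the optimal cost from $h$ under residuals $r'$. Define

$$\Psi(h,\boldsymbol a)=\sup_{r'}\{M(h;r')-w\,e_h(r')\},$$

where $r'$ ranges over bounded nonnegative residuals that agree with $r$ at the strict prefixes of $h$. Taking $r'=0$ from $h$ onward shows that $\Psi\ge0$. Validity gives $\Psi=0$ at the initial history.

Fix an action $a_t$ and a finite set $Y$ of states. Let $r'$ equal $r$ along $h$, be arbitrary from $hy$ onward for each $y\in Y$, and vanish elsewhere. Then

$$M(h;r')\ge m(h)+\sum_{y\in Y}M(hy;r'),\qquad e_h(r')\le r(h,a_t)+\delta\sum_{y\in Y}p(y|x_t,a_t)e_{hy}(r').$$

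The choices for different $y$ do not interact. Taking suprema over them and letting $Y$ increase gives

$$m(h)+\sum_y\Psi(hy,(\boldsymbol a,a_t))\le\Psi(h,\boldsymbol a)+w\,r(h,a_t).$$

In particular, $\Psi$ is finite.

Let $b_t$ be $\Psi(h_t,\boldsymbol a)$ divided by the probability that the procedure reaches $h_t$, and let $b_\tau=\mathbb E[Z\,|\,\text{path}]$. The last inequality implies $\mathbb E[b_{t+1}|h_t]\le b_t+\delta^t\Phi_tr(h_t,a_t)$. Set $\pi_t=b_{t+1}-\mathbb E[b_{t+1}|h_t]$. Then (i) holds, and $\delta^t\Phi_tr(h_t,a_t)+\pi_t\ge b_{t+1}-b_t$. Summing gives (ii) and (iii).

For the converse, choose the actions by any policy $\mu$. By (i), the sum over $t<\tau\wedge n$ has mean at most $\mathbb E_\mu\sum_t\delta^tr(h_t,a_t)$. By (ii) and Fatou's lemma, so does the sum over $t<\tau$. The minimum in (iii) is nonnegative and no larger than this sum. □

**Proof of Theorem 3.1.** Fix residuals $r$ and a policy $\mu$. We construct a test from $\mu$.

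*A stopped process.* In each period $t<T$, let $a_t=\mu(h_t)$. If $a_t$ is expensive, obtain $x_{t+1}$ from the experiment $(x_t,a_t)$. Otherwise, use private randomness to move to $y$ with probability $\min\{p(y|x_t,a_t),q(y|x_t)\}$, and to stop with the remaining probability $D(x_t,a_t)$. Let $\sigma$ be the period in which the process stops, with $\sigma=T$ if it does not.

Put $F_\sigma=\min\{B,\rho_\sigma+\Delta_\sigma(a_\sigma)/D(x_\sigma,a_\sigma)\}$ if $\sigma<T$, and $F_\sigma=0$ otherwise. For $t<\sigma$, put $F_t=\min\{B,\rho_t+\delta F_{t+1}\}$.

Under $Q$, this process has the law of the simulation in Section 3.2, stopped when $\mu(h_t)$ is first an exit. Comparing the two recursions gives $W_0\le F_0$, and so $\mathbb E[W_0]\le\mathbb E_Q[F_0]$. Under $P$, dropping the caps and using the stopping probability $D(x_t,a_t)$ gives

$$\mathbb E_P[F_0]\le\mathbb E_P\sum_{t<T}\delta^t\mathbb 1\{t\le\sigma\}\big(\rho_t+\Delta_t(a_t)\mathbb 1\{a_t\text{ not expensive}\}\big).\tag{5}$$

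*The test.* The test draws $V$ uniformly on $[0,B]$, independently of the process, and accepts if $V<F_0$. It runs the process only as long as is needed to decide this.

Just before an experiment in period $t$, the value $F_0$ is a known $\delta^{t+1}$-Lipschitz function of $F_{t+1}\in[0,B]$. It therefore lies in a known interval of length at most $\delta^{t+1}B$. If $V$ is outside this interval, the test announces its decision and ends. Given the process, the experiment is thus performed with probability at most $\delta^{t+1}$. Its price is at most $\Delta_t(a_t)$, so

$$\mathbb E_P[\text{total price}]\le\mathbb E_P\sum_{t<T}\delta^t\mathbb 1\{t\le\sigma\}\Delta_t(a_t)\mathbb 1\{a_t\text{ expensive}\}.\tag{6}$$

Under either hypothesis, the acceptance probability is the mean of $F_0/B$. Under $P$, the stopped process reaches each history with probability no greater than $\mu$ does in the primal DP. Adding (5) and (6) and using (3), we obtain

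$$\frac{\Lambda_d(B)}B\,\mathbb E[W_0]\le\Lambda_d(B)\,Q(\text{accept})\le\mathbb E_\mu\sum_t\delta^tr(h_t,a_t).$$

Taking the infimum over $\mu$ completes the proof. □

### A.2. Proofs for Section 4

The upper bounds rest on the following lemma. If $M(h)>0$, let $n(\cdot|h)$ be the law that gives mass $M(hy)/M(h)$ to each state $y$ and mass $m(h)/M(h)$ to an extra point. Given a policy, let $H_t$ be the Hellinger distance between $p(\cdot|x_t,a_t)$ and $n(\cdot|h_t)$.

**Lemma A.1.** *Fix a path bound, a history $h$ with $M(h)>0$, a policy $\mu$ started at $h$, and $s\in(0,1)$. There is a tree $S$ rooted at $h$, on which $M>0$, such that*

$$\sum_{h'\in S}m(h')\ge(1-s^2)M(h)\qquad\text{and}\qquad\mathbb E_\mu\Big[\sum_tH_t^2\,\mathbb 1\{h_t\in S\}\Big]\le\frac2s .$$

*Proof.* Cut the tree of extensions of $h$ at the first histories $h'$ that satisfy $M(h')\le s^2M(h)P_\mu(h'|h)$. Remove these histories and their extensions, and let $S$ be what remains. No cut point extends another, so their probabilities sum to at most one. The removed mass is therefore at most $s^2M(h)$.

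Under $\mu$, let $R_t=M(h_t)/\big(M(h)P_\mu(h_t|h)\big)$, which starts at one. While $h_t\in S$, we have $\sqrt{R_t}>s$ and

$$\mathbb E_\mu\big[\sqrt{R_{t+1}}\,\big|\,h_t\big]=\sqrt{R_t}\,(1-H_t^2/2).$$

The expected decrements of $\sqrt{R_t}$ sum to at most one, which gives the second claim. □

For any action $a$, the triangle inequality shows that at least one of $a$ and $\alpha(x_t)$ gives $H_t\ge H(x_t,a)/2$. We call such a choice the *farther* of the two.

**Proof of Theorem 4.1.**

*Step 1: The lower bound.* Let $\varpi$ be the stationary law of $q$, and let $\rho_\delta(x)=\min_ar_\delta(x,a)$. Put

$$G_\delta=\frac{\sum_x\varpi(x)\rho_\delta(x)}{1-\delta},\qquad C_t=\sum_{k<t}\delta^k\rho_\delta(x_k).$$

By the ergodic theorem and summation by parts, under the heuristic and from any initial state,

$$\sup_{t\le\infty}\Big|(1-\delta)\sum_{k<t}\delta^k\mathbb 1\{x_k=x\}-(1-\delta^t)\varpi(x)\Big|\to0\quad\text{almost surely.}$$

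Hence $|C_t-G_\delta(1-\delta^t)|\le\xi_\delta G_\delta$ for all $t$, where the variables $\xi_\delta$ are uniformly bounded and tend to zero almost surely. It follows that $G_\delta\to G$ and that $v_\alpha(x)-v(x)\to G$ for every $x$. Since $C_t\ge0$, it also follows that for every $B\ge0$,

$$\min\Big\{C_T,\ \min_{t<T}(C_t+\delta^tB)\Big\}\ge\min\{G_\delta,B\}(1-\xi_\delta-\delta^T).\tag{7}$$

With $d=(1-\varepsilon)\Delta$, every action is expensive once $\delta$ is near one. Then $W_0$ equals the left side of (7), and so $\mathbb E[W_0]\to B$ when $B\le G$. Since $\Lambda_d\ge(1-\varepsilon)\Lambda$, Theorem 3.1 allows the stated $\gamma$. This proves the second assertion and shows that $\liminf Z^\star(r_\delta)\ge\Lambda(G)$.

*Step 2: Continuations.* Take any sequence $\delta\to1$ and any path bounds, with masses $m_\delta$ and $M_\delta$ at $r_\delta$. We claim that from every history $h$, there are a policy and a tree that retain mass at least $\eta M_\delta(h)$ at an expected residual cost of at most $B+o(1)$. Here $\eta$ and $B$ are constants chosen as follows.

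If $G<\infty$, follow $\alpha$ and keep all extensions of $h$. By Step 1, we may take $\eta=1$ and $B=G$.

If $G=\infty$, fix $s\in(0,1)$ and an informative pair $(x^\circ,a^\circ)$. Use the farther of $a^\circ$ and $\alpha(x^\circ)$ at $x^\circ$, and use $\alpha$ elsewhere. Take the tree from Lemma A.1, or the empty tree if $M_\delta(h)=0$. The expected number of visits to $x^\circ$ within this tree is at most $8/(sH^2(x^\circ,a^\circ))$. By irreducibility, the expected time until the next visit is always bounded by a constant, and the residuals are uniformly bounded. We may therefore take $\eta=1-s^2$ and a finite $B$ that depends on $s$ but not on $h$ or $\delta$.

*Step 3: A limiting martingale.* Let $A$ be a finite set of histories, none extending another. Write $h_t\prec A$ if $h_t$ is a strict prefix of a member of $A$. Apply (2) to the tree formed by these prefixes and the continuations of Step 2 from each member of $A$.

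With $A=\{(x_0)\}$, this shows that $M_\delta(x_0)$ is bounded. Pass to a subsequence along which $M_\delta(x_0)$ tends to its limit superior and every $M_\delta(h)$ has a limit $M(h)$. For every policy $\mu$, we obtain

$$\eta\sum_{h\in A}M(h)\le\mathbb E_\mu\sum_t\Delta(x_t,a_t)\mathbb 1\{h_t\prec A\}+B\,P_\mu(\text{reach }A).\tag{8}$$

Let $Q(h)$ be the probability of $h$ under the heuristic. Taking $\mu=\alpha$ and $A=\{h\}$ in (8) gives $M(h)\le(B/\eta)Q(h)$. Applying (2) with $\mu=\alpha$ to the tree consisting of $h$ and its prefixes gives $m_\delta(h)\to0$. Since $\mathbb X$ is finite, $M(h)=\sum_yM(hy)$. Thus $z(h):=M(h)/Q(h)$ is a bounded martingale under the heuristic. Let $\bar z$ be its supremum over histories with $Q(h)>0$.

*Step 4: Embedding a test.* Fix $\zeta>0$ and a history $h^\circ$ with $z(h^\circ)\ge\bar z-\zeta$. Fix a deterministic test. Let $\mu$ agree with $\alpha$, except that after $h^\circ$ it carries out the test. When the test calls for the experiment $(x,a)$, the policy follows $\alpha$ until the state is $x$, takes action $a$, and reports the next state as the outcome.

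Let $A_k$ be the set of histories of length at most $k$ at which the test has just accepted. By irreducibility, all waiting times are finite. The reported outcomes obey hypothesis $P$ when the path is generated by $\mu$, and hypothesis $Q$ when it is generated by $\alpha$. Waiting contributes nothing to (8), because $\Delta(x,\alpha(x))=0$. The right side of (8) for $A_k$ is therefore at most

$$Q(h^\circ)\big(\mathbb E_P[\text{total price}]+B\,P(\text{accept})\big).$$

For the left side, optional stopping for the nonnegative martingale $\bar z-z$ gives

$$\sum_{h\in A_k}M(h)\ge\bar z\sum_{h\in A_k}Q(h)-\zeta\,Q(h^\circ).$$

The sum on the right increases to $Q(h^\circ)Q(\text{accept})$. Let $k\to\infty$, divide by $Q(h^\circ)$, and let $\zeta\to0$. This shows that $\eta\bar z$ is at most the ratio in (3).

Since the test was arbitrary and $M(x_0)\le\bar z$, we have $M(x_0)\le\Lambda(B)/\eta$. If $G<\infty$, this is the desired bound. If $G=\infty$, it gives $M(x_0)\le\Lambda(\infty)/(1-s^2)$, and we let $s\to0$. □

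**Proof of Proposition 4.1.**

(i) For choice (a), $W_0$ is at least the left side of (7) with $B=\min(r_\delta-\rho_\delta)/D$, the minimum being over informative pairs. This value of $B$ tends to $\kappa_1$, which proves the first claim. By Theorem 4.1, $\Lambda(G)=G$ when $G\le\kappa_1$.

If $\kappa_1<G<\infty$, perform an experiment attaining $\kappa_1$ once, and accept if the outcome is more likely under $q$ than under $p$. Then $Q(\text{accept})-P(\text{accept})=D$. The ratio in (3) is $G-(GD-\Delta)/Q(\text{accept})<G$.

(iii) This is essentially Lorden's calculation. We include it because $p$ and $q$ may have different supports.

Repeat one informative experiment with price $\Delta$. Let $R_n=\prod_{k\le n}q(y_k)/p(y_k)$, and let $N$ be the first $n\ge1$ with $R_n\le1$. The Sparre Andersen identity (Feller 1971, §XII.7) states that a real random walk $S_n$ satisfies, for $0\le u<1$,

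$$\sum_{n\ge0}u^n\Pr(S_1>0,\dots,S_n>0)=\exp\sum_{n\ge1}\frac{u^n}n\Pr(S_n>0).$$

We apply it to $\log R_n$ under each hypothesis. Steps may equal $-\infty$ under $P$ or $+\infty$ under $Q$. Since $\mathbb X$ is finite, replacing them by sufficiently large finite steps leaves any given coefficient unchanged, so the identity still holds. Letting $u\to1$, after multiplying by $1-u$ in the case of $Q$, gives

$$\mathbb E_P[N]=\exp\sum_n\frac{P(R_n>1)}n,\qquad Q(N=\infty)=\exp\Big(-\sum_n\frac{Q(R_n\le1)}n\Big).$$

Now $P(R_n>1)+Q(R_n\le1)=\sum\min\{p^{\otimes n},q^{\otimes n}\}\le(1-H^2/2)^n$. Hence $\mathbb E_P[N]<\infty$ and

$$\frac{1-\mathbb E_P[R_N]}{\mathbb E_P[N]}=\frac{Q(N=\infty)}{\mathbb E_P[N]}=\mathcal L\ge\frac{H^2}2.\tag{9}$$

Consider the test that rejects at time $N$ if $N\le k$, and otherwise accepts at time $k$. Its ratio in (3) tends to $\Delta/\mathcal L$ as $k\to\infty$, for every finite $B$. This proves the inequality.

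For equality, let $\ell$ be the supremum of $(1-\mathbb E_P[R_\sigma])/\mathbb E_P[\sigma]$ over stopping times $\sigma\ge1$ with finite mean. By (9), $\ell\ge\mathcal L>0$. We show that $\ell=\mathcal L$.

Put $J(\sigma)=\mathbb E_P[\ell\sigma+R_\sigma]$. Then $J\ge1$, and $\inf J=1$ because nearly optimal stopping times have bounded means. Since $R_N\le1$, applying $J\ge1$ to the observations after time $N$ gives $J(\sigma\wedge N)\le J(\sigma)$. So there are stopping times $\sigma\le N$ whose ratio $\ell'>0$ is arbitrarily close to $\ell$.

Apply such a $\sigma$ repeatedly to fresh observations until a repetition ends with $R\le1$. Before its last step, each repetition stays above its starting level, so this procedure ends exactly at $N$. Each repetition starts with $R\ge1$, and hence lowers the mean of $R$ by at least $\ell'$ times its expected length. Fatou's lemma gives $1-\mathbb E_P[R_N]\ge\ell'\,\mathbb E_P[N]$. Thus $\ell=\mathcal L$.

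Finally, take any deterministic test. We may assume that it uses only the informative experiment, since the others merely supply randomness. Define $\sigma$ by stopping on rejection and, after acceptance, continuing until the likelihood ratio of the new observations is at most $s^2$. By the calculation in Lemma A.1, this takes at most $2/(sH^2)$ further steps on average. For $B\ge2\Delta/(sH^2)$,

$$\mathbb E_P[\text{total price}]+B\,P(\text{accept})\ge\Delta\,\mathbb E_P[\sigma]\ge\frac\Delta{\mathcal L}\big(1-\mathbb E_P[R_\sigma]\big)\ge\frac\Delta{\mathcal L}(1-s^2)\,Q(\text{accept}).$$

Letting $s\to0$ gives $\Lambda(\infty)\ge\Delta/\mathcal L$.

(ii) The lower bounds follow from Lemma 3.1 with $K=\kappa_2$, taking $B=G$ and $B=\kappa_2/2$. The upper bound follows from (iii) and (9). □

**Proof of Proposition 4.2.** Let $u_t(x)=\mathbb E[W_t^{\rm U}|x_t=x]$. Choosing $\alpha$ in (1) shows that $u_t$ is bounded uniformly in $t$ and that

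$$u_t(x)\le\rho_\delta(x)+\delta\sum_yq(y|x)u_{t+1}(y).$$

Fix an informative pair $(x^\circ,a^\circ)$. At $x^\circ$, choose whichever of $a^\circ$ and $\alpha(x^\circ)$ gives the realized next state the smaller probability. This gives

$$u_t(x^\circ)\le r_\delta(x^\circ,a^\circ)+\delta\sum_y\min\{p(y|x^\circ,a^\circ),q(y|x^\circ)\}u_{t+1}(y).$$

By iterating, $u_0(x_0)$ is at most the expected total cost of a chain that follows $q$ but is killed with probability $D(x^\circ,a^\circ)$ at each visit to $x^\circ$. Its expected lifetime is finite and does not depend on $\delta$, and it visits $x^\circ$ an average of $1/D(x^\circ,a^\circ)$ times. Since $\rho_\delta\to0$, its cost tends to $\Delta(x^\circ,a^\circ)/D(x^\circ,a^\circ)$.

If the formulation follows the heuristic, fix $y$ with $\varphi(y|x^\circ,a^\circ)<1$, and choose $a^\circ$ only on transitions from $x^\circ$ to $y$. The expected cost per visit is then at most $q(y|x^\circ)\Delta(x^\circ,a^\circ)+o(1)$, and the killing probability is $q(y|x^\circ)(1-\varphi(y|x^\circ,a^\circ))$. The same argument gives the bound $\kappa_0$. □

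**Proof of Proposition 4.3.** For the lower bound, take any finite $K$ with $0<K\le\inf_xK(x)$; if there is none, the claim is trivial. Use $\rho_t=\rho(x_t)/2$, $d=KH^2/2$, $B=K/4$, and $\gamma=1/2$, as Lemma 3.1 allows. Since $\Delta_t(a)\ge r(x_t,a)/2$, every action is expensive. Induction in (4) gives

$$W_0\ge(1-\delta^T)\min\Big\{\frac K4,\ \frac{\inf_x\rho(x)}{2(1-\delta)}\Big\}.$$

Multiplying by $\gamma$ and letting $T\to\infty$ proves the lower bound.

For the upper bound, following $\alpha$ shows that $Z^\star(r)\le\sup_x\rho(x)/(1-\delta)$. Now suppose that $\bar K=\sup_xK(x)$ is finite, and take a path bound with $\mathbb E[Z]>0$. At each history, choose the farther of $\alpha(x)$ and an action attaining $K(x)$. Since $\alpha$ is greedy, the chosen action has residual at most $4\bar KH_t^2$. Lemma A.1 and (2) give $(1-s^2)\mathbb E[Z]\le8\bar K/s$. With $s=1/\sqrt3$, we obtain $\mathbb E[Z]\le12\sqrt3\,\bar K\le21\bar K$. □
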